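# Reordering polynomial triangular transport maps: rigidity and consequences for graph learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triangular transport map represents a density through an ordering of its variables, and algorithms that learn graphical models with such maps change this ordering as they run. We ask which densities still have a polynomial map after reordering. The answer is a sharp dichotomy, valid for every dimension and degree. Either the density is nonparanormal with polynomial marginal transformations, and its Knothe–Rosenblatt map to the standard Gaussian is polynomial in every ordering, or this map is polynomial in at most half of the orderings. The first alternative also holds whenever all full conditionals have polynomial maps. One ordering together with its reverse forces it up to dimension four, but not in dimension five. Finally, we give a correctly specified model for which the first pass of the SING algorithm recovers the graph, while the iterative algorithm is inconsistent under every minimum-fill ordering rule.

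## 1 Introduction

Let $Z=(Z_1,\dots,Z_d)$ have a strictly positive density $\pi$, and let $\eta$ be the standard Gaussian density on $\mathbb R^d$. Each ordering of the variables determines a unique monotone triangular map $S$ whose pullback $S^\sharp\eta=(\eta\circ S)\det\nabla S$ equals $\pi$. This is the Knothe–Rosenblatt (KR) map. Our goal is to understand the set of orderings in which it is a polynomial.

The question comes from the SING algorithm for learning non-Gaussian graphical models (Morrison et al., 2017; Baptista et al., 2024). SING fits a triangular map of fixed degree and estimates a graph from the Hessian of the fitted log-density. It then reorders the variables to reduce fill-in and fits a sparser map of the same degree. Baptista et al. (2024, Proposition 9) prove consistency of the first pass when the map class contains the true map. Carrying that argument to later passes requires the class to contain the true map in the new ordering too. This holds for Gaussian densities and for their pullbacks through diagonal maps in the class, which are nonparanormal in the sense of Liu et al. (2009). But SING was designed to go beyond such densities.

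The closest previous work concerns particular forms of conditional distributions. Bivariate densities with Gaussian conditionals in both directions were classified by Bhattacharyya (1943); see also Gelman and Meng (1991) and Arnold et al. (2001). In causal discovery, representability in two orderings has been studied for additive noise (Hoyer et al., 2009; Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009), and affine flows or location–scale models (Khemakhem et al., 2021; Immer et al., 2023). In these classes the conditioning variables only shift or rescale a fixed distribution, possibly before a fixed transformation. Polynomial maps, including sum-of-squares flows (Jaini et al., 2019), let the whole shape vary. For general monotone mechanisms, Xi et al. (2025) derive a differential equation that reversible models must satisfy, but leave its general analysis open. The choice of ordering is also central to recent algorithms for learning triangular maps (Blørstad et al., 2026). To our knowledge, the densities that admit several polynomial orderings have not been studied. We make three contributions.

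First, we solve the problem for two variables. If the map components of both conditionals are polynomial, then the density is nonparanormal. A version of this result allows the coefficients to be arbitrary functions of the conditioning variable, such as neural networks.

Second, we treat any number of variables. Our main theorem states that the fraction of polynomial orderings is either one or at most one half, and it identifies the densities for which the fraction is one. No genericity or faithfulness assumption is needed. We also determine the dimensions in which an ordering and its reverse suffice.

Third, we show that reordering can destroy a correctly estimated graph. In our example the non-iterative algorithm is consistent, while SING loses a true edge with probability tending to one.

Section 2 gives the definitions. Sections 3 and 4 state the results for two and for many variables. Section 5 presents examples, and Section 6 discusses open questions. Appendices A–C contain the proofs.

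## 2 Polynomial orderings

Write $V=\{1,\dots,d\}$, and let $\pi_C$ be the marginal density of $Z_C$. Throughout, $\pi$ and all its marginals are assumed finite, continuous and strictly positive. This assumption passes to conditionals. It holds for $S^\sharp\eta$ whenever $S$ is a triangular polynomial map with $\partial_kS^k>0$. Indeed, the continuous semialgebraic map $S^{-1}$ grows polynomially, so $S^\sharp\eta$ decays faster than any power.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $k\notin C$, define the *component*
$$N_{k|C}(z_k,z_C)=\Phi^{-1}\Big(\int_{-\infty}^{z_k}\pi(t\mid z_C)\,dt\Big),$$
and write $N_k=N_{k|\emptyset}$. As a function of $z_k$, this is a bijection of $\mathbb R$ with positive derivative, and
$$\pi(z_k\mid z_C)=\varphi(N_{k|C})\,\partial_kN_{k|C}.\tag{1}$$
The KR map of an ordering consists of the components $N_{k|C}$ in which $C$ is the set of predecessors of $k$.

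**Definition 1.** A component $N_{k|C}$ is *polynomial* if it is a polynomial in $(z_k,z_C)$. It is *fiberwise polynomial* if it is a polynomial in $z_k$ for each fixed $z_C$. An ordering is *polynomial* if all components of its KR map are polynomial.

Degrees are unrestricted and may differ between orderings.

**Definition 2.** The class $\mathcal P$ of *polynomial nonparanormal* densities consists of those for which $(D^1(Z_1),\dots,D^d(Z_d))$ is a nondegenerate Gaussian vector, for some polynomials $D^k$ with strictly positive derivatives.

The class $\mathcal P$ is closed under marginalization and conditioning. For $\pi\in\mathcal P$, Gaussian regression gives
$$N_{k|C}=c_kD^k(z_k)+\sum_{j\in C}c_jD^j(z_j)+c_0,\qquad c_k>0,\tag{2}$$
with constants that depend on $k$ and $C$. Thus every ordering is polynomial.

**Remark 3 (Gaussian case).** For Gaussian $\pi$, the linear part of the KR map is a Cholesky factor of the permuted precision matrix. Reordering changes the sparsity of the map but never its degree, so one may choose the ordering from the graph alone. The results below show how little of this freedom survives for nonlinear maps.

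## 3 Exchanging two variables

We begin with the two conditionals of a bivariate density.

**Theorem 4.** *Let $d=2$. If $N_{2|1}$ is polynomial and $N_{1|2}$ is fiberwise polynomial, then $\pi\in\mathcal P$.*

The proof is in Appendix A. It equates the two factorizations of $\pi$ and obtains one identity for the exponents and another for the Jacobians. A comparison of leading terms then shows that $\partial_2N_{2|1}$ cannot depend on $z_1$. The weaker hypothesis on $N_{1|2}$ is essential in higher dimensions, because marginalization produces components that are only fiberwise polynomial.

If one marginal component is polynomial, no assumption on the coefficients is needed in either direction.

**Theorem 5.** *Let $d=2$. If $N_1$ is polynomial, and $N_{2|1}$ and $N_{1|2}$ are fiberwise polynomial with bounded degrees, then $\pi\in\mathcal P$.*

This result is also proved in Appendix A. It applies to any strictly monotone bivariate sum-of-squares flow from the data to the Gaussian, with arbitrary conditioners. Such a flow determines its ordering unless the copula of the data is Gaussian.

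**Remark 6.** The hypothesis on $N_1$ cannot be dropped. The density proportional to $\exp(-\frac12(x^2y^2+x^2+y^2))$ has Gaussian conditionals (Gelman and Meng, 1991). Its component $N_{2|1}=y\sqrt{1+x^2}$ is not of the form (2).

## 4 Reordering many variables

The results of this section are proved in Appendix B.

### 4.1 Full conditionals

Baptista et al. (2024) suggested a neighborhood selection version of SING, which Liaw et al. (2025) developed using monotone neural networks. It fits one component $N_{k|V\setminus k}$ for each variable. With polynomial components, such a model can be correctly specified only in the nonparanormal case.

**Theorem 7.** *The components $N_{k|V\setminus k}$, $k\in V$, are all polynomial if and only if $\pi\in\mathcal P$.*

### 4.2 The fraction of polynomial orderings

We can now state the main result.

**Theorem 8.** *If more than half of the $d!$ orderings are polynomial, then $\pi\in\mathcal P$, and hence all orderings are polynomial. For every $d\ge2$, some density has exactly $d!/2$ polynomial orderings.*

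Thus, for a target outside $\mathcal P$, a uniformly random ordering is misspecified at every degree with probability at least one half. The proof selects a maximal set of variables that is polynomial nonparanormal given the others. It shows that each remaining variable is prevented from joining this set by at most two of its members. These small obstructions exclude enough orderings.

### 4.3 Reversing the ordering

An ordering and its reverse present every pair of variables in both orders. Theorem 4 therefore suggests that these two orderings should already force $\pi\in\mathcal P$. Whether they do depends on the dimension.

**Theorem 9.** *If $d\le4$ and an ordering and its reverse are both polynomial, then $\pi\in\mathcal P$. For every $d\ge5$ this implication fails, even for cubic maps.*

## 5 Examples

### 5.1 Exactly half of the orderings

Let $Z_2=Z_1^2+\varepsilon$, where $\varepsilon$ and the $Z_k$ with $k\ne2$ are independent standard Gaussians. Every ordering in which 1 precedes 2 is polynomial. The component $z_2-z_1^2$ is not of the form (2), so $\pi\notin\mathcal P$. By the first assertion of Theorem 8, no other ordering is polynomial. This proves the second assertion.

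### 5.2 A reversible cubic map

Set $q(u,x,a,w)=w+\frac12x^2(u+w)-xa$. Expanding the squares gives
$$u^2+(a-xu)^2+q(u,x,a,w)^2=w^2+(a-xw)^2+q(w,x,a,u)^2.\tag{3}$$
Consider the monotone triangular map
$$S(z)=\big(z_1,\ z_2,\ z_3-z_1z_2,\ q(z_1,z_2,z_3,z_4),\ q(z_2,z_4,z_3,z_5)\big).$$
Its Jacobian determinant is $(1+z_2^2/2)(1+z_4^2/2)$. By (3),
$$\|S(z)\|^2=z_2^2+z_4^2+(z_3-z_2z_4)^2+q(z_4,z_2,z_3,z_1)^2+q(z_2,z_4,z_3,z_5)^2.$$
Both expressions are invariant under $z_k\leftrightarrow z_{6-k}$. Hence so is $\pi=S^\sharp\eta$, and the reversed ordering also has a cubic KR map. However, $S^3$ is not a sum of univariate functions, so $\pi$ is not nonparanormal. Appending independent Gaussian variables gives the second assertion of Theorem 9.

The example also shows that no bounded number of orderings suffices in all dimensions.

**Corollary 10.** *If $d>2^{2^m}$, then any $m$ orderings are simultaneously polynomial for some density outside $\mathcal P$.*

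*Proof.* A sequence of more than $r^2$ distinct numbers has a monotone subsequence of length greater than $r$ (Erdős and Szekeres, 1935). Applying this $m-1$ times gives five indices on which each ordering agrees with the first ordering or its reverse. Place the example on these indices, and take the other variables to be independent standard Gaussians. ∎

### 5.3 Inconsistency of the iterative algorithm

We consider SING (Baptista et al., 2024, Algorithm 2) with the class of triangular polynomial maps of total degree at most two that satisfy $\partial_kS^k>0$. A positive affine function is constant. Each component is therefore $c_kz_k$ plus a quadratic polynomial in earlier variables, with $c_k>0$.

Given independent samples $z^1,\dots,z^n$, one pass computes the maximum likelihood coefficients $\widehat\alpha$ and evaluates
$$\widetilde\Omega_{ij}=\frac1n\sum_{l=1}^n|\partial_i\partial_j\log S_\alpha^\sharp\eta(z^l)|^2,\qquad \widetilde\upsilon_{ij}^{\,2}=(\nabla_\alpha\widetilde\Omega_{ij})^T\,\Gamma(\alpha)^{-1}\,\nabla_\alpha\widetilde\Omega_{ij}$$
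at $\alpha=\widehat\alpha$. Here $\Gamma(\alpha)=-\mathbb E_\pi\nabla^2_\alpha\log S_\alpha^\sharp\eta$. An edge is kept when its score is nonzero and at least $f(n)\widetilde\upsilon_{ij}/\sqrt n$.

The first pass uses a dense map and constitutes the non-iterative algorithm N-SING. While the number of edges decreases, starting from $d(d-1)/2$, SING reorders the variables and refits. Each component then uses only the earlier neighbors of its variable in the filled graph. An ordering has no fill-in exactly when the earlier neighbors of every vertex form a clique.

With independent standard Gaussians $\varepsilon_k$, let
$$Z_1=\varepsilon_1,\quad Z_2=Z_1^2+\varepsilon_2,\quad Z_3=\varepsilon_3,\quad Z_4=Z_3^2+\varepsilon_4,\quad Z_5=Z_2+Z_4+\varepsilon_5.\tag{4}$$
The KR map in this ordering belongs to the class. The conditional independence graph is chordal, with edge set $E=\{12,34,24,25,45\}$.

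**Proposition 11.** *Let $f(n)\to\infty$ and $f(n)/\sqrt n\to0$. For data from (4), N-SING returns $E$ with probability tending to one. If SING reorders by any rule that minimizes fill-in, then with probability tending to one its output omits edge $12$ or edge $34$.*

The proof is in Appendix C.

## 6 Discussion

For polynomial maps, the ordering is part of the statistical model. Reordering to gain sparsity can introduce a bias that more data do not remove. A simple safeguard is to impose the estimated sparsity while keeping the original ordering. If the estimated graph is correct, the true map then remains in the class, by Theorem 3 of Spantini et al. (2018).

Three questions remain open.

**Few orderings.** Let $m(d)$ be the smallest size of a set of orderings whose being polynomial forces $\pi\in\mathcal P$. Corollary 10 and Theorem 7 give $\log_2\log_2d\le m(d)\le d$. We do not know the true growth rate.

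**Arbitrary conditioners.** The constant one half does not extend to fiberwise polynomial maps. With independent standard Gaussians $Z_1,Z_2,\varepsilon$, the model $Z_3=Z_1Z_2+\varepsilon$ is fiberwise affine in four of its six orderings. Is two thirds the right constant for this larger class?

**Other bases.** Our results concern exact representation by strictly monotone polynomial maps. The experiments of Baptista et al. (2024) use Hermite functions, which carry Gaussian weights, and our proofs do not cover that basis.

## Appendix A. Proofs of Theorems 4 and 5

We use the following elementary fact.

(∗) If $r_1e^{q_1}=r_2e^{q_2}$ on an interval, with $q_i$ and $r_i\not\equiv0$ rational, then $q_1-q_2$ is constant.

Indeed, the logarithmic derivative of $r_2/r_1$ equals $(q_1-q_2)'$, which has no residues. So $r_2/r_1$ has no zeros or poles.

Write $S=N_{2|1}$ and $T=N_{1|2}$ as functions of $(x,y)=(z_1,z_2)$, with subscripts $x,y$ denoting derivatives. By (1),
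$$\pi(x,y)=\pi_1(x)\varphi(S)S_y=\pi_2(y)\varphi(T)T_x.\tag{5}$$

**Proof of Theorem 4.**

*Step 1: two identities.* Setting $y=0$ in (5) gives $\pi_1=ae^{-F/2}$, where $F$ is a polynomial and $a$ is rational and positive on $\mathbb R$. Since $\pi_1$ is integrable, $F$ is bounded below. Applying (∗) to (5) for each fixed $y$ gives functions $G$ and $b>0$ with
$$H:=S^2+F(x)=T^2+G(y),\qquad a(x)S_y=b(y)T_x.\tag{6}$$
Here $H$ is a polynomial. Since $T(\cdot,y)$ has a real zero, $G(y)=\min_xH(x,y)$. Hence
$$\inf F\le F(x)\le H(x,0),\qquad \inf F\le G(y)\le H(0,y).\tag{7}$$

*Step 2: the leading coefficient of $S$ is constant.* Let $p=\deg_yS\ge1$, and let $\ell(x)$ be the coefficient of $y^p$. Monotonicity gives $\ell\ge0$. As $y\to+\infty$, we have $y^{-2p}H(\cdot,y)\to\ell^2$ coefficientwise, and $y^{-2p}G(y)$ stays bounded by (7).

The polynomials $y^{-p}T(\cdot,y)$ therefore have bounded degrees and bounded coefficients. Along a subsequence they converge to a nondecreasing polynomial $\tau$ such that $(\ell-\tau)(\ell+\tau)$ is constant. If this constant is nonzero, both factors are constant. If it is zero, $\ell=\pm\tau$ is a monotone nonnegative polynomial. In either case $\ell$ is constant.

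By (6), $aS_y(\cdot,y)$ is a polynomial for every $y$. By interpolation in $y$, the nonzero constant $p\ell$ is a linear combination of finitely many $S_y(\cdot,y)$. Thus $a$ is a polynomial, and integrability of $\pi_1$ shows that $F$ is not constant.

*Step 3: passing to leading forms.* We claim that $S_y$ does not depend on $x$. Suppose otherwise, and write $S_y=\sum_{j<p}c_j(x)y^j$. Give $y$ weight one and $x$ weight
$$\theta=\min_{j:\ \deg c_j>0}\frac{p-1-j}{\deg c_j}.$$
By Step 2, $\theta>0$. The largest weight in $S_y$ is $p-1$, and at least two terms attain it.

To assign a weight to $T$, let $K$ be the field of real Laurent series in $1/y$ that converge for large $y$. Let $h(y)$ be the leading coefficient of $H$ in $x$. By (6), $\deg_xH=2m$ for some $m\ge1$, and $h(y)>0$ whenever $h(y)\ne0$. So $h$ has even degree, and $\sqrt h\in K$. For large $y>0$, the leading coefficient of $T(\cdot,y)$ is $\sqrt{h(y)}$. Its other coefficients are determined recursively by those of $x^{2m-1},\dots,x^m$ in $H$. Thus $T\in K[x]$ and $G,b\in K$, and (6) holds in $K[x]$.

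For nonzero $P\in K[x]$, let $w(P)$ be the largest weight of a term. Let $[P]\in\mathbb R[x,y,y^{-1}]$ be the sum of the terms of that weight. Under multiplication, weights add and leading forms multiply. Moreover, a product of leading forms is a monomial only if each factor is.

Since $[a]$ and $[b]$ are monomials and $[S_y]$ is not, $[T_x]$ is not a monomial. The identities
$$H_y=2SS_y,\qquad H_x=2TT_x\tag{8}$$
show that neither $[H_y]$ nor $[H_x]$ is a monomial. Hence $[H]$ is not a monomial, and so it involves both variables. Writing $w(H)=2\omega$, we get $w(H_y)=2\omega-1$ and $w(H_x)=2\omega-\theta$.

By (7), all terms of $F$ and $G$ have weight at most $2\omega$. So $w(S),w(T)\le\omega$ by (6). Comparing weights in (8) now gives
$$w(S)=w(T)=\omega=p,\qquad [S_y]=\partial_y[S],\qquad [T_x]=\partial_x[T].$$
The terms of weight $2p$ in (6) satisfy
$$[S]^2+fx^{2p/\theta}=[T]^2+gy^{2p}$$
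for real constants $f,g$, where $f=0$ unless $2p/\theta$ is an integer. In particular, $[T]$ contains no negative powers of $y$.

Put $s(y)=[S](1,y)$ and $t(y)=y^{-p}[T](1,y)$. Euler's identity for $[T]$ gives $\theta\,\partial_x[T](1,y)=-y^{p+1}t'(y)$. The two identities in (6) therefore imply
$$s^2+f=y^{2p}(t^2+g),\qquad s'=cy^Lt',\tag{9}$$
with $c\ne0$ and an integer $L$. The polynomial $s'$ has degree $p-1$, and every exponent in $t'$ is at least $-p-1$. Hence
$$L\le2p.\tag{10}$$

*Step 4: the contradiction.* Since $s'$ is not a monomial, it has a complex root $y_0\ne0$, of multiplicity $e\ge1$. By (9), $t'$ vanishes there to the same order. Put $t_0=t(y_0)$ and $\Delta=cy^{L-2p}s-t$. Differentiating the first identity in (9) and substituting the second gives
$$y\,t'\Delta=p\,(t^2+g).$$
Thus $t_0^2+g=0$. Write $t=t_0+\kappa(y-y_0)^{e+1}+\cdots$ with $\kappa\ne0$. Comparing the terms of orders $e$ and $e+1$ gives
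$$\Delta(y_0)=0,\qquad y_0\Delta'(y_0)=\frac{2p}{e+1}\,t_0.$$
On the other hand, differentiate the definition of $\Delta$ and use $s'(y_0)=t'(y_0)=\Delta(y_0)=0$. This gives $y_0\Delta'(y_0)=(L-2p)t_0$. By (10), the two expressions agree only if $t_0=0$. It follows in turn that $g=0$, $s(y_0)=0$ and $f=0$.

So $[S]=\pm[T]$, and $y_0$ is a multiple root of $s$. One of $S\pm T$ has leading form $2[S]$. Since $(S-T)(S+T)=G-F$, the form $[S]$ divides $[G-F]$. As $F$ is not constant, $[G-F](1,y)$ is a nonzero polynomial of the form $\gamma y^j-\gamma'$. Such a polynomial has no nonzero multiple root. This contradiction proves the claim.

*Step 5: conclusion.* We now have $S=v(y)+\psi(x)$, with polynomials $v,\psi$ and $v'>0$. Let $u$ be a polynomial with $u'=a$. By (6), $T(\cdot,y)$ is an affine function of $u$ for each $y$. Therefore
$$H=v^2+2v\psi+(\psi^2+F)$$
is a quadratic polynomial in $u$ for each $y$. Taking two values of $y$ gives $\psi=q_1(u)$ and $\psi^2+F=q_2(u)$, with $\deg q_i\le2$. Since $F=q_2(u)-q_1(u)^2$ is bounded below, $\deg q_1\le1$.

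Hence $H$ has total degree two in $(u,v)$. As $\pi\propto u'(x)v'(y)e^{-H/2}$, the vector $(u(Z_1),v(Z_2))$ is Gaussian. ∎

**Proof of Theorem 5.** By Theorem 4, it suffices to show that $S$ is a polynomial. We use the following case of Siciak's cross theorem (Siciak, 2001, Theorem 1.1, with empty singular set). If a function on $\mathbb R^2$ extends to an entire function in each variable for every real value of the other, then it extends to an entire function on $\mathbb C^2$. By (5), this applies to $\pi$.

We first show that $R=\partial_x\partial_y\log\pi$ is rational, by a classical determinant argument (see Palais, 1978). The functions $\partial_x\log\pi(\cdot,y)$ are rational of bounded degree, and so are their difference quotients in $y$. Normalize the coefficient vectors of these quotients and pass to a convergent subsequence. This shows that $R(\cdot,y)$ is rational of degree at most some $M$, for all real $y$. Likewise, each $R(x,\cdot)$ is rational.

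Form the matrix over $\mathbb R(y)$ with rows $(x^i,\,x^iR(x,y))_{0\le i\le M}$, indexed by $x\in\mathbb R$. Its maximal minors vanish at every real $y$, so its columns are dependent. This gives polynomials $P$ and $Q\ne0$ with $QR=P$.

Next consider an irreducible component of $\{\pi=0\}\subset\mathbb C^2$ that is not a line parallel to an axis. Near a generic point, $\pi$ is $(y-r(x))^\mu$ times a nonvanishing function, with $r'\ne0$. There $R$ has the pole $\mu r'/(y-r)^2$, so the component is one of the finitely many components of $\{Q=0\}$. Only finitely many axis-parallel lines occur, because $\pi(\cdot,0)$ and $\pi(0,\cdot)$ have finitely many zeros. Thus $\pi=Je^{-H/2}$, with $J$ a complex polynomial and $H$ entire.

For real $x$, comparing zeros in (5) gives
$$J=\kappa(x)S_y,\qquad H=S^2+\gamma(x).$$
So a sufficiently high $y$-derivative of $H$ vanishes for real $x$, and hence identically. The same holds with the variables exchanged, so $H$ is a polynomial.

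Now $S/\kappa=H_y/(2J)$ is rational, and its $y$-derivative is $J/\kappa^2$. Therefore $\kappa^2$, $S^2$ and $\gamma$ are rational. Finally,
$$\kappa e^{-\gamma/2}\propto\pi_1\propto N_1'e^{-N_1^2/2}.$$
Squaring and applying (∗) shows that $\gamma-N_1^2$ is constant, so $\kappa\propto N_1'$. Thus $S$ is rational and $S^2=H-\gamma$ is a polynomial. It follows that $S$ is a polynomial. ∎

## Appendix B. Proofs of the multivariate results

Call $A\subseteq V$ a *block* if the conditional density of $Z_A$ given $Z_{V\setminus A}=z_{V\setminus A}$ belongs to $\mathcal P$ for every $z_{V\setminus A}$. The marginal transformations may depend on $z_{V\setminus A}$.

**Lemma 12.** *If $d\ge2$ and every pair is a block, then $\pi\in\mathcal P$.*

*Proof.* Apply (2) to the block $\{i,j\}$. Changing $z_j$ alone changes the function $z_i\mapsto N_{i|V\setminus i}$ by an additive constant. Changing one coordinate at a time gives $N_{i|V\setminus i}=D^i(z_i)+m_i(z_{V\setminus i})$, where $D^i$ is a polynomial with positive derivative.

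Let $\rho$ be the density of $(D^i(Z_i))_{i\in V}$. Its full conditionals are Gaussian with unit variance. So $\log\rho$ is quadratic in each variable separately, hence a polynomial by interpolation, and $\partial_i^2\log\rho=-1$. The conditional of each pair given the rest is also Gaussian, so $|\partial_i\partial_j\log\rho|<1$ for $i\neq j$. A bounded polynomial is constant, and therefore $\rho$ is Gaussian. ∎

**Lemma 13.** *Let $i,k\notin C$ be distinct. Suppose that $\pi_{C\cup i},\pi_{C\cup k}\in\mathcal P$, that $\pi(z_i,z_k\mid z_C)\in\mathcal P$ for every $z_C$, and that $N_{k|C\cup i}$ is polynomial. Then $\pi_{C\cup\{i,k\}}\in\mathcal P$.*

*Proof.* Let $r(z_C)$ be the correlation of the conditional Gaussian copula. Then
$$N_{k|C\cup i}=\lambda(z_C)N_{k|C}-\mu(z_C)N_{i|C},\qquad \lambda=(1-r^2)^{-1/2},\quad \mu=r\lambda.$$
By (2), the difference between the values of this polynomial at $z_k=1$ and $z_k=0$ is a nonzero constant multiple of $\lambda$. So $\lambda$ is a polynomial. Varying $z_i$ shows the same for $\mu$. Since $(\lambda-\mu)(\lambda+\mu)=1$, both are constant.

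Hence $N_{k|C\cup i}$ is an affine combination of the polynomials $N_j(z_j)$, with a nonzero coefficient for $j=k$. Evaluated at $Z$, it is standard Gaussian and independent of $Z_{C\cup i}$. The variables $N_j(Z_j)$, $j\in C\cup\{i,k\}$, are therefore jointly Gaussian. ∎

**Proof of Theorem 7.** Suppose all the components are polynomial, and let $d\ge2$; the case $d=1$ is immediate. Theorem 4 applies to the conditional density of each pair given the rest. So every pair is a block, and Lemma 12 gives $\pi\in\mathcal P$. The converse is (2). ∎

**Proof of Theorem 8.** Suppose that $\pi\notin\mathcal P$ and that some ordering is polynomial. The last variable of that ordering is a block. Choose a nonempty block $A$ that is maximal under inclusion, and put $B=V\setminus A$. Then $B\ne\emptyset$.

For $b\in B$, call $U\subseteq A$ *$b$-good* if $\pi(z_{U\cup b}\mid z_{B\setminus b})\in\mathcal P$ for every $z_{B\setminus b}$. Subsets of $b$-good sets are $b$-good. By maximality, $A$ is not $b$-good.

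*Step 1: if $b$ is the last element of $B$ in a polynomial ordering, then the set $U$ of its predecessors in $A$ is $b$-good.* The component $N_{b|U\cup(B\setminus b)}$ is polynomial, which settles the case $U=\emptyset$. Otherwise, fix $z_{B\setminus b}$ and work with the conditional density of $Z_{U\cup b}$.

Since $A$ is a block, the density of $Z_U$ given $Z_B$ lies in $\mathcal P$. So every pair in $U$ is a block of our conditional density, and the full conditional component of each $i\in U$ is fiberwise polynomial. By Theorem 4, each pair $\{i,b\}$ is a block too. Lemma 12 proves the claim.

*Step 2: a nonempty set $U\subseteq A$ is $b$-good if all its subsets of size one or two are.* Condition on $z_{B\setminus b}$, and put $X_i=N_{i|B\setminus b}(Z_i,z_{B\setminus b})$ for $i\in U\cup b$. By hypothesis, these transformations are polynomial in $Z_i$, and $(X_i,X_j,X_b)$ is Gaussian for all $i,j\in U$.

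Given $X_b$, the vector $X_U$ has a Gaussian copula, because $A$ is a block. It also has Gaussian marginals, so it is Gaussian. Its mean is linear in $X_b$ and its covariance is constant, since both can be read from the triples. Thus $X_{U\cup b}$ is Gaussian.

*Step 3: counting obstructions.* By Step 2, for each $b\in B$ there is a set $W_b\subseteq A$ of size one or two that is not $b$-good. Draw an ordering uniformly at random. By Step 1, it is not polynomial if $b$ comes last in $B\cup W_b$. These events are disjoint for different $b$, so
$$\mathbb P(\text{not polynomial})\ge\sum_{b\in B}\frac1{|B|+|W_b|}\ge\frac{|B|}{|B|+2}.$$
This proves the theorem if $|B|\ge2$. The first inequality also proves it if $B=\{b\}$ and some singleton is not $b$-good.

*Step 4: the remaining case.* Now $B=\{b\}$ and all singletons are $b$-good. Let $\mathcal H$ be the graph on $A$ whose edges are the pairs that are not $b$-good. By Step 2, the $b$-good sets are exactly the independent sets of $\mathcal H$. In particular, $\mathcal H$ has an edge. We claim that every polynomial ordering has two properties:

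1. The predecessors of $b$ form an independent set of $\mathcal H$.
2. The element $b$ precedes some vertex of degree at least two.

The first is Step 1. For the second, let $k$ be the first element of $A$ with an earlier neighbor, and let $U$ be the set of its predecessors in $A$. Then $U$ is independent and $U\cup k$ is not, so $b$ precedes $k$.

Suppose that $k$ has only one neighbor $i$ in $U$, and put $C=(U\setminus i)\cup b$. Both $U$ and $(U\setminus i)\cup k$ are independent, so $\pi_{C\cup i},\pi_{C\cup k}\in\mathcal P$. The conditional density of $(Z_i,Z_k)$ given $Z_C$ lies in $\mathcal P$, because $A$ is a block and $b\in C$. The component $N_{k|C\cup i}$ is polynomial. Lemma 13 shows that $U\cup k$ is $b$-good, a contradiction. This proves the claim.

If at most one vertex has degree at least two, property 2 has probability at most $1/2$. Otherwise, take two such vertices. If they are adjacent or share a neighbor, $\mathcal H$ contains a triangle or a path with three edges. If not, it contains a path with two edges and a further edge that is vertex-disjoint from it.

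Generate the random ordering from independent uniform labels in $[0,1]$. Given that $b$ has label $t$, each other element precedes it independently with probability $t$. For the triangle and for the three-edge path, the probability that no edge has both ends before $b$ is
$$\int_0^1(1-3t^2+2t^3)\,dt=\frac12.$$
For the last subgraph it is
$$\int_0^1(1-2t^2+t^3)(1-t^2)\,dt=\frac{29}{60}.$$
So property 1 has probability at most $1/2$. Sharpness was shown in Section 5.1. ∎

**Proof of Theorem 9.** The counterexample is in Section 5.2. For the first assertion, we may append independent standard Gaussians and assume that $d=4$, with polynomial orderings $1234$ and $4321$.

Apply Theorem 4 three times, using (2) at each stage.

- From $N_{4|123}$ and $N_{1|234}$ we get $\pi(z_1,z_4\mid z_2,z_3)\in\mathcal P$. So $N_{1|23}$ is fiberwise polynomial.
- From $N_{3|12}$ and $N_{1|23}$ we get $\pi(z_1,z_3\mid z_2)\in\mathcal P$. So $N_{1|2}$ and $N_{3|2}$ are fiberwise polynomial, and the degree of $N_{3|2}$ in $z_3$ is bounded by that of $N_{3|12}$.
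- From $N_{2|1}$ and $N_{1|2}$ we get $\pi_{12}\in\mathcal P$. So $N_2$ is polynomial.

By symmetry, $\pi(z_2,z_4\mid z_3)$ and $\pi_{34}$ lie in $\mathcal P$, and $N_{2|3}$ is fiberwise polynomial of bounded degree. Theorem 5 gives $\pi_{23}\in\mathcal P$.

Finally, apply Lemma 13 with $(C,i,k)$ equal to $(\{2\},1,3)$, then $(\{3\},4,2)$, then $(\{2,3\},1,4)$. This shows in turn that $\pi_{123}$, $\pi_{234}$ and $\pi$ belong to $\mathcal P$. ∎

## Appendix C. Proof of Proposition 11

Fix an ordering and a sparsity pattern; there are only finitely many. Maximum likelihood in our class amounts to least squares regression of each variable on monomials of degree at most two. All moments are finite and the population Gram matrices are positive definite. So $\widehat\alpha=\alpha^*+O_P(n^{-1/2})$, where $\alpha^*$ is the population optimum, and $\Gamma(\widehat\alpha)$ converges to a positive definite matrix. Consequently, an edge is removed with probability tending to one if
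$$\sqrt n\,\widetilde\Omega_{ij}\le O_P(1)\,\|\nabla_\alpha\widetilde\Omega_{ij}\|.\tag{11}$$

*The first pass.* We follow the idea of Baptista et al. (2024, Proposition 9), giving a direct argument for the empirical score. For $i<j$, let $\vartheta(\alpha)$ be the coefficient vector of the polynomial $\partial_i\partial_j\log S_\alpha^\sharp\eta$. Then $\widetilde\Omega_{ij}=\vartheta^TM_n\vartheta$, where the empirical moment matrix $M_n$ converges to a positive definite matrix $M$. For a true edge, the score has a positive limit and the threshold tends to zero.

For a non-edge, $\vartheta(\alpha^*)=0$. The Jacobian $L=\nabla\vartheta(\alpha^*)$ is nonzero, because adding $\epsilon z_i$ to $S^j$ changes the mixed derivative by $-\epsilon c_j$. The model is correctly specified, so $\sqrt n(\widehat\alpha-\alpha^*)$ converges in law to a nondegenerate Gaussian vector $\xi$. Hence, jointly,
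$$n\widetilde\Omega_{ij}\Rightarrow\xi^TL^TML\xi,\qquad \sqrt n\,\nabla_\alpha\widetilde\Omega_{ij}\Rightarrow2L^TML\xi.$$
The second limit is almost surely nonzero, so (11) holds. Thus the first pass returns $E$ with probability tending to one. Since $|E|=5<10$, a second pass follows.

*The new ordering.* The graph is chordal, so a minimum-fill ordering has no fill-in. Such an ordering cannot place both 1 before 2 and 3 before 4. If it did and 2 preceded 4, then vertex 4 would have the non-adjacent earlier neighbors 2 and 3. The case in which 4 precedes 2 is symmetric. By the symmetry of (4), we may therefore assume that 2 precedes 1.

*The second pass.* The variable $z_1$ now appears only in its own component,
$$cz_1+\gamma_0+\gamma_1z_2+\gamma_2z_2^2.$$
Put $\gamma=(\gamma_1,\gamma_2)$. Since $(Z_1,Z_2)$ and $(-Z_1,Z_2)$ have the same law, $\mathbb E[Z_1\mid Z_2]=0$. Thus $\widehat\gamma=O_P(n^{-1/2})$. The score
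$$\widetilde\Omega_{12}=\frac{c^2}n\sum_{l=1}^n(\gamma_1+2\gamma_2z_2^l)^2$$
is homogeneous of degree two in $\gamma$. Euler's identity gives $2\widetilde\Omega_{12}\le\|\widehat\gamma\|\,\|\nabla_\alpha\widetilde\Omega_{12}\|$, which is (11). So edge $12$ is removed with probability tending to one. The scores between vertex 1 and the remaining vertices vanish identically.

*Later passes.* Vertex 1 is now isolated, and fill-in never adds an edge at an isolated vertex. In every later fit, $Z_1$ is therefore independent of the other variables, and edge $12$ is never restored. ∎
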